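\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\title{Generic matrices have superexponentially many maximal lattice
free simplices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $A$ be a real $(d+1)\times d$ matrix whose rows positively span
$\RR^d$, and suppose that $A$ is generic in the sense of B\'ar\'any and
Scarf. We prove that $A$ has at least $(d/3)^{d/4}$ maximal lattice
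free bodies up to integral translation. Since the value $d!$ occurs,
the minimum over such matrices is $d^{\Theta(d)}$. For $d\geq 4$ every
test set for $A$ has at least $2^{\sqrt d}$ elements.

As an application we show that, for integral generic $A$, these bodies
can be listed in time polynomial in the size of the input and the
output, even when the dimension varies. For the Frobenius problem the
bound says that a numerical semigroup on $d+1$ generators, presented by
relations that each involve all the generators, has at least
$(d/3)^{d/4}$ pseudo-Frobenius numbers.
\end{abstract}

\section{Introduction}

Our question is easiest to explain for the Frobenius problem. Let
$a_0,\dots,a_d$ be positive integers with greatest common divisor $1$
and put $S=\NN a_0+\cdots+\NN a_d$. An integer $f\notin S$ is a
\emph{pseudo-Frobenius number} if $f+a_i\in S$ for every $i$. The
largest one is the Frobenius number $g(a_0,\dots,a_d)$. The semigroup
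generated by $7$, $9$ and $10$, for instance, misses the positive
integers
$$
1,2,3,4,5,6,8,11,12,13,15,22,
$$
and its pseudo-Frobenius numbers are $11$ and $22$. It is presented by
the relations
$$
4\cdot 7=2\cdot 9+10,\qquad 3\cdot 9=7+2\cdot 10,\qquad
3\cdot 10=3\cdot 7+9.
$$
Each relation involves all the generators. Semigroups with such a
presentation are the \emph{generic} ones of Peeva and Sturmfels
\cite{PS}.

Scarf and Shallcross \cite{SS} translated the Frobenius problem into
geometry. If the columns of $A$ form a basis of
$\{v\in\ZZ^{d+1}\mid av=0\}$, then the pseudo-Frobenius numbers
correspond to those simplices
$$
K_b=\{x\in\RR^d\mid Ax\leq b\}
$$
that are \emph{maximal lattice free}, taken up to integral translation.
Write $\tau(A)$ for the number of these translation classes. Jensen,
Lauritzen and Roune \cite{JLR} compute Frobenius numbers by listing the
classes with the help of a test set. The algorithms in \cite{ELSW} and
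\cite{Roune} are closely related. How long must the list be?

Without genericity it can have a single entry in every dimension, as it
does for symmetric semigroups. For a generic $3\times 2$ matrix it has
two entries. In this paper we prove that
\begin{equation}\label{eq:main}
\tau(A)\geq (d/3)^{d/4}
\end{equation}
for \emph{every} generic real $(d+1)\times d$ matrix whose rows
positively span $\RR^d$ (Theorem \ref{thm:main}). Almost all real
matrices with positively spanning rows are generic. A well known
generic matrix has $\tau(A)=d!$, so the least possible value is
$d^{\Theta(d)}$.

B\'ar\'any, Howe and Scarf \cite{BHS} proved that the maximal lattice
free bodies of a generic matrix give a periodic topological
triangulation of $\RR^d$, and Bj\"orner \cite{Bjorner} found relations
between its face numbers. The best earlier lower bound known to us
follows from work of Avvakumov and Karasev \cite{AK}. They bound the
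number of simplices in a periodic triangulation by the tensor rank of
the determinant, which yields roughly $e^d/\sqrt{2\pi d}$. The bound
\eqref{eq:main} grows faster than any exponential function.

The proof attaches $d$ subsets of $\{1,\dots,d\}$ to each body. Scarf's
lemma \cite{Scarf67}, applied to incidence vectors as in his theorem on
the core of a game, shows that the resulting cones cover an orthant.
The fact that two lattice points can be added forces any two of the $d$
subsets to meet, and this makes every cone thin. The use of Hadamard's
inequality in the last step is familiar from triangulations of the cube
(see \cite{Haiman}). Subdivisions of a simplex in which no edge joins
disjoint faces also underlie the small triangulations of projective
space due to Adiprasito, Avvakumov and Karasev \cite{AAK}.

The same covering shows that for $d\geq4$ a test set for a generic
matrix has at least $2^{\sqrt d}$ elements (Theorem \ref{thm:test}). If
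in addition the lattice free bodies have volume at most $\kappa^d$ for
a constant $\kappa$, then the exponent $d/4$ in \eqref{eq:main}
improves to $d/2-o(d)$ and test sets have size exponential in $d$
(Theorem \ref{thm:round}). We have not been able to remove the volume
hypothesis from these two improvements. Nor do we know whether $d!$ is
the exact minimum.

The lower bound has two algorithmic consequences. Any method that lists
the bodies needs $d^{\Omega(d)}$ steps on every generic instance. On
the other hand, an integer program in $d$ variables is now cheap
compared with the output. We use this to list the bodies of an integral
generic matrix in time polynomial in input and output, with no test set
given (Theorem \ref{thm:alg}).

We also take up the question in \cite[\S4]{JLR} of when a matrix with
any number of rows has a maximal lattice free body at all. For totally
unimodular matrices we give a criterion, and it shows that the question
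is NP-hard (Theorem \ref{thm:exist}).

\section{Preliminaries}

Coordinates in $\RR^{d+1}$ are numbered $0,\dots,d$, and
$[d]=\{1,\dots,d\}$. We write $u\leq b$ and $u<b$ when the inequality
holds in \emph{every} coordinate. Maxima and minima of vectors are
taken coordinatewise. The incidence vector of a set $U$ is $\one_U$.

\subsection{Maximal lattice free bodies}

We call a real $(d+1)\times d$ matrix $A$ \emph{simplicial} if its rows
$A_0,\dots,A_d$ positively span $\RR^d$. Equivalently, $A$ has rank $d$
and $yA=0$ for some $y>0$. Then $\cL=A\ZZ^d$ is a lattice of full rank
in the hyperplane $\{u\mid yu=0\}$. We identify $z\in\ZZ^d$ with
$Az\in\cL$. Thus the lattice points of $K_b$ are the $u\in\cL$ with
$u\leq b$, and such a point lies \emph{on facet $i$} if $u_i=b_i$.
There are finitely many of them, since $K_b$ is bounded.

Call $b\in\RR^{d+1}$ \emph{free} if no $u\in\cL$ satisfies $u<b$. Call
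a free vector $b$ \emph{maximal} if for each $i$ there is $u\in\cL$
with $u_i=b_i$ and $u_l<b_l$ for all $l\neq i$. By the usual criterion
(\cite{Lovasz}, \cite[Proposition 4.1]{JLR}), $K_b$ is a maximal
lattice free body exactly when $b$ is maximal. So $\tau(A)$ is the
number of maximal vectors modulo $\cL$.

For each $i$ the conditions $u_l<0$ for $l\neq i$ define a non-empty
open cone in the hyperplane $yu=0$. We fix a lattice point
$$
c^i\in\cL\quad\hbox{with}\quad c^i_l<0\hbox{ for all }l\neq i.
$$
Necessarily $c^i_i>0$.

\begin{Lemma}\label{lem:push}
For every free $b$ there is a maximal $b'\geq b$.
\end{Lemma}
\begin{proof}
For $i=0,\dots,d$ in turn, replace $b_i$ by
\begin{equation}\label{eq:push}
\min\{u_i\mid u\in\cL,\ u_l<b_l\hbox{ for all }l\neq i\}.
\end{equation}
Large multiples of $c^i$ are feasible here. Only finitely many feasible
$u$ have $u_i$ below a given bound, so the minimum is attained. As $b$
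is free, the step does not decrease $b_i$, and the new vector is again
free. Later steps only raise the other coordinates, so a minimizer in
\eqref{eq:push} is the point required for facet $i$.
\end{proof}

\subsection{Neighbors and generic matrices}

\begin{Definition}[\cite{BS}]
A non-zero $v\in\cL$ is a \emph{neighbor} if $\max(0,v)$ is free. The
matrix $A$ is \emph{generic} if no neighbor has a zero coordinate.
\end{Definition}

For example, $A$ is generic if the entries of each row are linearly
independent over the rationals. Since $\max(0,-v)=\max(0,v)-v$, the
neighbors come in pairs $\pm v$. For generic $A$ we let $\nu(A)$ be the
number of pairs, that is, the number of neighbors with $v_0<0$.

\begin{Lemma}\label{lem:basic}
Let $A$ be simplicial and generic, and let $b$ be free. The difference
of two distinct lattice points of $K_b$ is a neighbor. Each facet of
$K_b$ contains at most one lattice point. Moreover, $K_b$ has at most
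$d+1$ lattice points, with equality if and only if $b$ is maximal.
\end{Lemma}
\begin{proof}
If $u,v\leq b$ are distinct lattice points, then
$\max(0,u-v)\leq b-v$ is free. So $u-v$ is a neighbor, and $u$ and $v$
differ in every coordinate. Every lattice point of $K_b$ lies on at
least one of the $d+1$ facets. Hence there are at most $d+1$ such
points. There are $d+1$ precisely when each facet has a point lying on
no other facet.
\end{proof}

A \emph{test set} for $A$ is a set $T\subset\ZZ^d$ with $A_0z<0$ for
all $z\in T$ and the following property. In each integer program
$$
\min\{A_0z\mid z\in\ZZ^d,\ A_1z\leq b_1,\dots,A_dz\leq b_d\},
$$
every feasible point that is not optimal remains feasible after adding
a suitable element of $T$.

\begin{Lemma}\label{lem:test}
Every test set for a generic simplicial matrix $A$ has at least
$\nu(A)$ elements.
\end{Lemma}
\begin{proof}
Let $v$ be a neighbor with $v_0<0$ and put $b=\max(0,v)$. Every facet
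of $K_b$ contains $0$ or $v$, so by Lemma \ref{lem:basic} these are its
only lattice points. In the integer program for $b$, the origin is
therefore feasible and $v$ is the only better feasible point. Hence
$v\in AT$.
\end{proof}

\section{A covering of the orthant}

Throughout this section $A$ is simplicial and generic. Call a maximal
vector $b$ \emph{normalized} if the lattice point on facet $0$ of $K_b$
is the origin. By Lemma \ref{lem:basic}, each class modulo $\cL$ has
exactly one normalized member. For $v\in\cL$ put
$$
P(v)=\{i\in[d]\mid v_i>0\}.
$$
If $v_0<0$, then $P(v)$ is non-empty, because $yv=0$.

Let $b$ be normalized, and let $v^j$ be the lattice point on facet $j$
for $j\in[d]$. These points are neighbors with $v^j_0<0$. We associate
with $b$ the cone
$$
C_b=\RR_{\geq0}\one_{P(v^1)}+\cdots+\RR_{\geq0}\one_{P(v^d)}
\subset\RR^d.
$$

\begin{Lemma}\label{lem:meet}
Any two of the sets $P(v^1),\dots,P(v^d)$ have a common element.
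\end{Lemma}
\begin{proof}
Suppose that $P(v^j)$ and $P(v^k)$ are disjoint. Neighbors have no zero
coordinates, so in each coordinate at least one of $v^j$ and $v^k$ is
negative. This includes coordinate $0$. Since $v^j,v^k\leq b$, we get
$v^j+v^k<b$, which is impossible as $b$ is free.
\end{proof}

We use the following theorem of Scarf \cite{Scarf67} in the form given
by Aharoni and Holzman \cite{AH}.

\begin{Theorem}[Scarf's lemma]\label{thm:scarf}
Let $n>d$, and let $B$ and $Q=(q_{ij})$ be real $d\times n$ matrices.
Suppose that the first $d$ columns of $B$ form the identity matrix, and
that $q_{ii}\leq q_{ik}\leq q_{ij}$ whenever $i,j\leq d<k$ and
$i\neq j$. Let $x\in\RR^d_{\geq0}$ be such that
$\{\lambda\geq0\mid B\lambda=x\}$ is bounded. Then there is a set $J$
of $d$ column indices such that
\begin{enumerate}[(a)]
\item $B\lambda=x$ for some $\lambda\geq0$ vanishing outside $J$;
\item for every column $k$ there is a row $i$ with $q_{ik}\leq q_{ij}$
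for all $j\in J$.
\end{enumerate}
\end{Theorem}

\begin{Proposition}\label{prop:cover}
The cones $C_b$, where $b$ runs through the normalized maximal vectors,
cover $\RR^d_{\geq0}$.
\end{Proposition}
\begin{proof}
The cones are closed, and only finitely many cones are spanned by
incidence vectors. So it suffices to cover a given $x>0$. The set
$$
V=\{v\in\cL\mid v_0<0\hbox{ and }v_i\leq c^i_i\hbox{ for all }i\in[d]\}
$$
is finite and contains $c^1,\dots,c^d$. Choose $R$ larger than the
absolute value of every coordinate of every $v\in V$.

We index columns by $1,\dots,d$, followed by the elements of $V$. In
$B$, column $j\in[d]$ is the $j$-th unit vector and column $v\in V$ is
$\one_{P(v)}$. All columns are non-negative and non-zero, so the
boundedness hypothesis holds. Define
$$
q_{ii}=-R,\qquad q_{ij}=R\quad(j\in[d],\ j\neq i),\qquad
q_{iv}=-v_i\quad(v\in V).
$$
Theorem \ref{thm:scarf} gives $J=I\cup W$ with $I\subset[d]$ and
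$W\subset V$. Since $x>0$, part (a) implies that
\begin{equation}\label{eq:a}
\hbox{for every $i\in[d]\setminus I$ there is $w\in W$ with $w_i>0$.}
\end{equation}
In part (b), a row $i\in I$ cannot serve for a column $u\in V$, because
$q_{iu}>q_{ii}$. Therefore
\begin{equation}\label{eq:b}
\hbox{for every $u\in V$ there is $i\in[d]\setminus I$ with
$u_i\geq w_i$ for all $w\in W$.}
\end{equation}

Suppose that $l\in I$. Applying \eqref{eq:b} to $u=c^l$ and then using
\eqref{eq:a}, we find $i\neq l$ with $c^l_i>0$. This contradicts the
choice of $c^l$. So $I$ is empty and $|W|=d$.

Put $b_0=0$ and $b_i=\max_{w\in W}w_i$ for $i\in[d]$. Then
$0<b_i\leq c^i_i$ for $i\in[d]$. A lattice point $u<b$ would belong to
$V$ and violate \eqref{eq:b}, so $b$ is free. The body $K_b$ contains
the $d+1$ lattice points $W\cup\{0\}$. By Lemma \ref{lem:basic} these
are all its lattice points, and $b$ is maximal. It is normalized, and
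part (a) says that $x\in C_b$.
\end{proof}

\begin{Example}\label{ex:lap}
The following lattice is classical (see \cite{BHS} and \cite{MS}). Let
$\cL$ be the image of $\ZZ^{d+1}$ under the Laplacian
$$
z\mapsto v,\qquad v_i=\sum_{j=0}^d(z_i-z_j),
$$
of the complete graph, and let the columns of $A$ be a basis of $\cL$.
Write $v_U$ for the image of $\one_U$.

Suppose that two entries of $z$ differ by at least $2$, and let $U$ be
the set where $z$ is largest. Then $v_U<\max(0,v)$, so $v$ is not a
neighbor. Every neighbor is thus of the form $v_U$ with $U$ non-empty
and proper. These vectors have no zero coordinates, so $A$ is generic.
For the same reason, $v_U-v_{U'}$ can only be a neighbor if $U$ and
$U'$ are nested.

A normalized maximal vector is therefore determined by a chain of $d$
non-empty subsets of $[d]$, and $C_b$ is spanned by their incidence
vectors. The $d!$ chains give the barycentric subdivision of the
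orthant, so all of them occur by Proposition \ref{prop:cover}. Hence
$\tau(A)=d!$ and $\nu(A)=2^d-1$.
\end{Example}

\section{The lower bounds}

\subsection{Counting maximal lattice free bodies}

We write $\|x\|$ for the Euclidean norm.

\begin{Lemma}\label{lem:thin}
Let $P_1,\dots,P_d\subset[d]$ be non-empty and pairwise intersecting.
If $x=\sum_j\lambda_j\one_{P_j}$ with $\lambda\geq0$, then
\begin{equation}\label{eq:weight}
\sum_j\lambda_j\leq\|x\|.
\end{equation}
The set of all such $x$ with $\|x\|\leq1$ has volume at most
$d^{d/4}/d!$.
\end{Lemma}
\begin{proof}
The first claim follows from
$$
\|x\|^2=\sum_{j,k}\lambda_j\lambda_k|P_j\cap P_k|
\geq\Big(\sum_j\lambda_j\Big)^2.
$$
If $\|x\|\leq1$, we also have
$\sum_j\lambda_j|P_j|=\sum_ix_i\leq\sqrt d$. By the Cauchy--Schwarz
inequality,
$$
\sum_j\lambda_j\sqrt{|P_j|}\leq
\Big(\sum_j\lambda_j\Big)^{1/2}\Big(\sum_j\lambda_j|P_j|\Big)^{1/2}
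\leq d^{1/4}.
$$
So $x$ lies in the convex hull of the origin and the $d$ vectors
$d^{1/4}\one_{P_j}/\sqrt{|P_j|}$. Each of these has length $d^{1/4}$,
and Hadamard's inequality gives the bound on the volume.
\end{proof}

\begin{Theorem}\label{thm:main}
Every generic simplicial $(d+1)\times d$ matrix $A$ satisfies
$$
\tau(A)\geq(d/3)^{d/4}.
$$
The minimum of $\tau(A)$ over these matrices is therefore between
$(d/3)^{d/4}$ and $d!$.
\end{Theorem}
\begin{proof}
The non-negative part of the unit ball has volume
$2^{-d}\pi^{d/2}/\Gamma(\frac d2+1)$. By Proposition \ref{prop:cover}
it is covered by $\tau(A)$ cones $C_b$. By Lemmas \ref{lem:meet} and
\ref{lem:thin}, each cone covers volume at most $d^{d/4}/d!$. Using the
duplication formula for the gamma function, we obtain
$$
\tau(A)\geq\frac{\pi^{d/2}\,d!}{2^d\,\Gamma(\frac d2+1)\,d^{d/4}}
=\frac{\pi^{(d-1)/2}\,\Gamma(\frac{d+1}2)}{d^{d/4}}.
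$$
Stirling's inequality $\Gamma(s)\geq\sqrt{2\pi}\,s^{s-1/2}e^{-s}$ and
$(1+1/d)^d\geq2$ give
$$
\Gamma\Big(\frac{d+1}2\Big)\geq
\sqrt{\frac{4\pi}e}\Big(\frac d{2e}\Big)^{d/2}
\geq\sqrt\pi\Big(\frac d{2e}\Big)^{d/2}.
$$
Hence $\tau(A)\geq(\pi^2d/(4e^2))^{d/4}$, and $\pi^2/(4e^2)>1/3$. The
upper bound on the minimum comes from Example \ref{ex:lap}.
\end{proof}

\subsection{Counting test vectors}

\begin{Theorem}\label{thm:test}
Let $A$ be a generic simplicial $(d+1)\times d$ matrix with $d\geq4$.
Then $\nu(A)\geq2^{\sqrt d}$. In particular every test set for $A$ has
at least $2^{\sqrt d}$ elements.
\end{Theorem}
\begin{proof}
Put $k=\lfloor d/4\rfloor$ and let $U\subset[d]$ have $k$ elements. By
Proposition \ref{prop:cover} we can write
$\one_U=\sum_j\lambda_j\one_{P(v^j)}$ in one of the cones $C_b$. Then
$\sum_j\lambda_j|P(v^j)|=k$, whereas $\sum_j\lambda_j\leq\sqrt k$ by
\eqref{eq:weight}. So some $j$ with $\lambda_j>0$ has
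$|P(v^j)|\geq\sqrt k$, and for this $j$ we have $P(v^j)\subset U$.

Thus every $k$-subset of $[d]$ contains a set $P(v)$ of size at least
$\sqrt k$, where $v$ is a neighbor with $v_0<0$. A fixed set of that
size lies in at most a fraction $(k/d)^{\sqrt k}$ of the $k$-subsets.
With $s=\sqrt{k/d}$ we conclude that
$$
\log_2\nu(A)\geq\sqrt k\,\log_2(d/k)=\sqrt d\,(-2s\log_2s).
$$
Here $1/4\leq s\leq1/2$. The function $-2s\log_2s$ is concave and
equals $1$ at both ends of this interval. The last claim now follows
from Lemma \ref{lem:test}.
\end{proof}

\section{Bodies of small volume}

Both bounds improve when the lattice free bodies are not too large. The
idea is to compare lattice points with a moving vector $t$ instead of
the origin. The sampling step in part (b) below is Maurey's empirical
method.

\begin{Theorem}\label{thm:round}
Let $A$ be a generic simplicial $(d+1)\times d$ matrix. Suppose that
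every lattice free body $K_b$ has volume at most $\kappa^d$, where
$\kappa\geq1$. Then
\begin{enumerate}[(a)]
\item $\tau(A)\geq\big(\sqrt d/(25\kappa)\big)^d$;
\item $2\nu(A)+1\geq\exp\big(d/(20000\kappa^2)\big)$.
\end{enumerate}
\end{Theorem}

Scaling the rows by positive numbers changes neither the hypotheses nor
the conclusions, so in this section we take $y=(1,\dots,1)$. Write
$\bar u=(u_1,\dots,u_d)$, and let $D$ be the covolume of the lattice
$\bar\cL=\{\bar u\mid u\in\cL\}$ in $\RR^d$. A non-empty $K_b$ has
volume $(b_0+\cdots+b_d)^d/(d!\,D)$. Define $\mu>0$ by
$\mu^d=d!\,D\kappa^d$. Then
\begin{equation}\label{eq:mu}
b_0+\cdots+b_d\leq\mu\quad\hbox{for every free }b.
\end{equation}
For $t\in\RR^d$ and $v\in\cL$, let $\varphi_t(v)$ be the incidence
vector of $\{i\in[d]\mid v_i>t_i\}$.

\begin{Lemma}\label{lem:cube}
For every $t\in\RR^d$ and $x\in[1/3,2/3]^d$ there is a maximal $b$ such
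that $x$ is a convex combination of the vectors $\varphi_t(v)$ with
$v\in\cL$ and $v\leq b$. Every such $b$ satisfies
\begin{equation}\label{eq:near}
t<\bar b\quad\hbox{and}\quad\sum_{i=1}^d(b_i-t_i)\leq3\mu.
\end{equation}
\end{Lemma}
\begin{proof}
For $v\in\cL$ consider the closed set
$$
R_v=\{z\in\RR^d\mid\bar v\leq z\hbox{ and }(v_0,z)\hbox{ is free}\}
=R_0+\bar v.
$$
These sets cover $\RR^d$: given $z$, choose $v$ with $\bar v\leq z$ and
$v_0$ minimal. By \eqref{eq:mu} we have $0\leq z_i-v_i\leq\mu$ on
$R_v$. If several $R_v$ contain the same point $z$, then the
corresponding $v$ all lie below the free vector $(\max v_0,z)$.

Up to translation there are only finitely many families of these
compact sets whose $1$-neighborhoods have a common point. We may
therefore choose $0<\epsilon<1$ so that the open
$\epsilon$-neighborhoods of a family have a common point only if the
sets themselves do. Let $(p_v)$ be a continuous partition of unity
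subordinate to these neighborhoods, and put
$$
\Phi(z)=\sum_vp_v(z)\varphi_t(v).
$$
On the cube $t+[-\mu-2,\mu+2]^d$, the function $\Phi_i$ equals $0$ on
the lower facet in direction $i$ and $1$ on the upper one. The
Poincar\'e--Miranda theorem gives $z$ with $\Phi(z)=x$. The points $v$
with $p_v(z)>0$ lie below a common free vector, and hence below a
maximal $b$ by Lemma \ref{lem:push}.

Now let $x=\sum_vp_v\varphi_t(v)$ be any convex combination over
lattice points $v\leq b$. Since $x_i>0$, we have $t_i<b_i$. The points
with $v_i\leq t_i$ carry weight $1-x_i\geq1/3$, so
$b_i-t_i\leq3\sum_vp_v(b_i-v_i)$. Summing over $i\in[d]$ and using
$\sum_{i=0}^d(b_i-v_i)\leq\mu$ proves \eqref{eq:near}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:round}]
The space $X=(\RR^d/\bar\cL)\times[1/3,2/3]^d$ of pairs $(t,x)$ has
measure $3^{-d}D$. We cover it in two ways. Note that in Lemma
\ref{lem:cube} we may translate $b$ by any $u\in\cL$, provided that we
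translate $t$ by $\bar u$.

(a) Take $b$ to be normalized. For fixed $b$, condition \eqref{eq:near}
confines $t$ to a simplex of volume $(3\mu)^d/d!=(3\kappa)^dD$. For
fixed $b$ and $t$, the point $x$ lies in the convex hull of $d+1$
vertices of the unit cube. By Hadamard's inequality this hull has
volume at most $d^{d/2}/d!\leq(e/\sqrt d)^d$. Therefore
$$
3^{-d}\leq\tau(A)\,(3\kappa)^d\,(e/\sqrt d)^d,
$$
and (a) follows because $9e<25$.

(b) Put $k=\lceil20000\kappa^2\rceil$. Given $(t,x)$, draw $k$ lattice
points of $K_b$ independently, using the weights of the convex
combination as probabilities. Each coordinate of $\varphi_t$ has
variance at most $1/4$. So some outcome $w^1,\dots,w^k$ satisfies
\begin{equation}\label{eq:sample}
\Big\|x-\frac1k\sum_j\varphi_t(w^j)\Big\|^2\leq\frac d{4k}.
\end{equation}
Translate so that $w^1=0$. By Lemma \ref{lem:basic} every other $w^j$
is zero or a neighbor, which leaves at most $(2\nu(A)+1)^{k-1}$
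possible tuples. Also $b\geq0$, so \eqref{eq:mu} and \eqref{eq:near}
give $\sum_i|t_i|\leq4\mu$. This confines $t$ to a set of volume
$(8\kappa)^dD$.

For a fixed tuple and fixed $t$, inequality \eqref{eq:sample} confines
$x$ to a ball. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so
this ball has volume at most $(\pi e/(2k))^{d/2}$. Comparing with the
measure of $X$, we find
$$
(2\nu(A)+1)^{k-1}\geq
\Big(\frac1{24\kappa}\sqrt{\frac{2k}{\pi e}}\Big)^d\geq e^d.
$$
Since $k-1\leq20000\kappa^2$, this proves (b).
\end{proof}

\section{Listing maximal lattice free bodies}

We now show that the bodies of an integral generic matrix can be found
at the cost of a few integer programs each. The step from one body to
the next is a variant of Scarf's replacement step (see \cite{BHS}). The
proof that every body is reached is modelled on the generation of
maximal independent sets in \cite{LLR}. The new ingredient is Theorem
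\ref{thm:main}, which bounds the cost of an integer program in terms of
the output.

\begin{Theorem}\label{thm:alg}
Let $A$ be an integral generic simplicial $(d+1)\times d$ matrix of bit
size $s$, where $d$ is part of the input. Its maximal lattice free
bodies can be listed, up to translation, by solving at most
$(d+1)^3\tau(A)$ integer programs in $d$ variables, each of size
$s^{O(1)}$. The listing takes deterministic time $(s\,\tau(A))^{O(1)}$.
With randomization it takes expected time $s^{O(1)}\tau(A)^{1+o(1)}$,
where $o(1)$ refers to $d\to\infty$.
\end{Theorem}
\begin{proof}
Let $b$ be maximal, with lattice point $v^j$ on facet $j$. For
$i\neq j$, form $b'$ from $b$ by raising coordinate $j$ by one and
lowering coordinate $i$ to $v^j_i$. A lattice point $u<b'$ would lie on
facet $j$ of $K_b$, since $b$ is free and integral. It would then equal
$v^j$, contrary to $u_i<v^j_i$. So $b'$ is free. Apply the procedure of
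Lemma \ref{lem:push} to $b'$ and call the result a \emph{successor} of
$b$. This takes $d+1$ integer programs, which also supply the lattice
points of the successor.

We claim that any maximal $b^*$ can be reached from $b$ through
successors. If $b\neq b^*$, then $b_j<b^*_j$ for some $j$, because
$b^*$ is maximal. As $b^*$ is free, there is an index $i$ with
$v^j_i\geq b^*_i$. We have $i\neq j$, since $v^j_j=b_j<b^*_j$. Passing
to the successor for this pair raises coordinate $j$ of the integral
vector $\min(b,b^*)$ and lowers no other coordinate. This can happen
only finitely often, which proves the claim.

Taking successors commutes with translation by $\cL$. So we may apply
Lemma \ref{lem:push} to the free vector $0$ and then search the
successor graph, storing normalized representatives in a balanced
search tree. Each class has at most $d(d+1)$ successors, which gives
the stated number of integer programs.

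By Cramer's rule we may choose $y$ and the $c^i$ integral and of size
$s^{O(1)}$. A normalized $b$ satisfies $0\leq b_i\leq c^i_i$, since
otherwise $c^i<b$. By Lemma \ref{lem:push}, every free vector $h$
therefore satisfies $yh\leq\sum_iy_ic^i_i$. It follows that all vectors
arising above have size $s^{O(1)}$.

Kannan's algorithm \cite{Kannan} solves each integer program in
deterministic time $d^{O(d)}s^{O(1)}$. For $d\geq9$, Theorem
\ref{thm:main} gives $d^d\leq\tau(A)^8$. The randomized algorithm of
Reis and Rothvoss \cite{RR} takes expected time
$(\log 2d)^{O(d)}s^{O(1)}$, and $(\log 2d)^{O(d)}=\tau(A)^{o(1)}$ by
the same theorem.
\end{proof}

\section{Matrices with more rows}

For an $m\times d$ matrix $A$, let $\cM(A)$ be the set of bounded
maximal lattice free bodies of the form $\{x\mid Ax\leq b\}$, as in
\cite{JLR}. If $A'$ consists of some of the rows of $A$, then
$\cM(A')\subset\cM(A)$, because the other inequalities can be made
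redundant. Neighbors and genericity are defined exactly as before.

\begin{Corollary}
Let $A$ be a generic $m\times d$ matrix whose rows positively span
$\RR^d$ and whose $d\times d$ minors are all non-zero. Then
$|\cM(A)/\ZZ^d|\geq(d/3)^{d/4}$.
\end{Corollary}
\begin{proof}
A minimal positively dependent set of rows has at most $d+1$ elements
by Carath\'eodory's theorem. It has exactly $d+1$, since any $d$ rows
are independent. These rows form a simplicial matrix $A'$. If $A'z$ is
a neighbor for $A'$, then $Az$ is a neighbor for $A$. So $A'$ is
generic, and Theorem \ref{thm:main} applies to it.
\end{proof}

Without genericity, even the existence of one body is hard to decide.

\begin{Theorem}\label{thm:exist}
Let $A$ be a totally unimodular $m\times d$ matrix. Then
$\cM(A)\neq\emptyset$ if and only if some $d+1$ rows of $A$ form a
simplicial matrix. Deciding whether $\cM(A)\neq\emptyset$ is NP-hard,
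even for totally unimodular $A$.
\end{Theorem}
\begin{proof}
A simplicial submatrix has a maximal lattice free body by Lemma
\ref{lem:push}. Conversely, take a body in $\cM(A)$ and describe it by
one inequality $A_ix\leq b_i$ for each facet. Every facet has an
integral point in its relative interior. So the $b_i$ are integers, and
every proper subsystem of the inequalities $A_ix\leq b_i-1$ is
solvable. The whole system has no integral solution, and hence no real
solution by total unimodularity. By Helly's theorem it has at most
$d+1$ inequalities. The body is therefore a simplex, and its rows form
a simplicial matrix.

Given a loopless directed graph on $\{0,\dots,d\}$, let $A$ have the
row $x_j-x_i$ for each arc $(i,j)$, where $x_0=0$. This matrix is
totally unimodular. A set of $d+1$ rows is simplicial exactly when its
arcs connect all $d+1$ vertices and carry a positive circulation. This
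means that they form a directed Hamiltonian cycle, and deciding whether
such a cycle exists is NP-complete \cite{Karp}.
\end{proof}

\section{The Frobenius problem}

Finally we return to the semigroup $S$ generated by
$a=(a_0,\dots,a_d)$. Let the columns of $A$ be a basis of
$\cL=\{v\in\ZZ^{d+1}\mid av=0\}$. Then $A$ is simplicial with $y=a$.

For $b\in\ZZ^{d+1}$, the body $K_b$ contains a lattice point if and
only if $ab\in S$. Put $f=ab-\sum_ia_i$. It follows that $b$ is free if
and only if $f\notin S$, and maximal if and only if in addition
$f+a_i\in S$ for all $i$. Since $f$ determines $b$ modulo $\cL$, there
are exactly $\tau(A)$ pseudo-Frobenius numbers. This is the
correspondence of Scarf and Shallcross \cite{SS}.

\subsection{Generic semigroups}

A relation between the generators is a vector of $\cL$. A set $G$ of
relations \emph{presents} $S$ if, for every $b\in\ZZ^{d+1}$, any two
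lattice points of $K_b$ are joined inside $K_b$ by a path with steps in
$\pm G$. Equivalently, the corresponding binomials generate the lattice
ideal of $\cL$ (see \cite[Chapter 5]{Sturmfels}). The next lemma
connects the notions of genericity in \cite{PS} and \cite{BS}.

\begin{Lemma}\label{lem:PS}
If $S$ is presented by relations without zero coordinates, then $A$ is
generic.
\end{Lemma}
\begin{proof}
Otherwise there are distinct $u,v\in\cL$ that agree in some coordinate
$i$ and for which $b=\max(u,v)$ is free. Choose them so that the
positive integer $ab$ is minimal.

Let $w\leq b$ be the point after $u$ on a path from $u$ to $v$. It
differs from $u$ in every coordinate, so $w_l<b_l$ whenever $u_l=b_l$.
In particular $w_i<v_i$, and $w\neq v$. As $b$ is free, $w_j=b_j$ for
some $j$. Then $u_j<b_j$, and hence $v_j=b_j=w_j$. Finally, since
$au=av$, there is an $l$ with $u_l>v_l$, and in this coordinate
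$\max(w,v)$ is smaller than $b$. The pair $w,v$ contradicts the
minimality of $ab$.
\end{proof}

Theorem \ref{thm:main} now gives the following.

\begin{Corollary}
Suppose that a numerical semigroup on $d+1$ generators is presented by
relations that each involve all the generators. Then it has at least
$(d/3)^{d/4}$ pseudo-Frobenius numbers.
\end{Corollary}

For such a semigroup, Theorem \ref{thm:alg} finds all pseudo-Frobenius
numbers in time polynomial in their number and the size of $a$. A
non-empty $K_b$ has volume $(ab)^d/(d!\,a_0\cdots a_d)$, so Theorem
\ref{thm:round} applies to every $\kappa\geq1$ with
$$
g(a_0,\dots,a_d)+\sum_ia_i\leq\kappa\,(d!\,a_0\cdots a_d)^{1/d}.
$$

\subsection{$d=2$}

\begin{Example}
Take $a=(7,9,10)$. The relations in the introduction give the three
neighbors with $v_0<0$:
$$
u=(-1,3,-2),\qquad v=(-3,-1,3),\qquad u+v=(-4,2,1).
$$
Here $P(u)=\{1\}$, $P(v)=\{2\}$ and $P(u+v)=\{1,2\}$. As in Lemma
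\ref{lem:meet}, no lattice free body $K_b$ contains $0$, $u$ and $v$,
because $u+v<\max(0,u,v)$. The normalized maximal vectors are
$$
b=\max(0,u,u+v)=(0,3,1),\qquad b'=\max(0,v,u+v)=(0,2,3).
$$
The cone $C_b$ is spanned by $(1,0)$ and $(1,1)$, and $C_{b'}$ by
$(1,1)$ and $(0,1)$. Together they cover the quadrant. The
pseudo-Frobenius numbers are
$$
ab-26=11\qquad\hbox{and}\qquad ab'-26=22.
$$
\end{Example}

\end{document}
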